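# Which Substructures Can Graph Neural Networks Detect?

Claude

*Autonomous unpublished manuscript*

## Abstract

The order that a graph neural network (GNN) needs to *count* a pattern is known exactly. Much less is known about the order needed to *detect* it, that is, to decide whether it occurs as a subgraph. We characterize the collections of patterns detectable at bounded order in two settings. For node-labelled patterns, the hardest labelling of any graph $F$ needs order $\Theta(\mathrm{vc}(F))$, where $\mathrm{vc}$ is the vertex cover number. This matches counting up to a constant factor. For unlabelled patterns, a collection closed under subgraphs is detectable at bounded order if and only if it excludes a union of three-node paths, a friendship graph and a pair of spiders. Both results rest on a new construction of indistinguishable graphs, built from a matching gadget that copies a value modulo 3. The construction also shows that GNNs of bounded order cannot solve Exact Matching, even on bipartite graphs. All lower bounds are unconditional and hold at every depth and width.

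## 1 Introduction

Many predictions on graphs depend on whether a pattern is present. Structural alerts in toxicology and binary molecular fingerprints are two examples. It is therefore natural to ask which patterns an architecture can detect. The separating power of the standard higher-order GNNs is that of the Weisfeiler-Leman (WL) hierarchy [5, 9, 18, 19], so the question becomes one about WL tests.

Arvind et al. [2] studied two problems: describe the patterns whose number of copies is determined by $k$-WL, and those whose presence is. They solved both at the lowest level of the hierarchy and obtained partial results at the next. The counting problem has since been solved at all levels by Neuen [21] and by Lanzinger and Barceló [17]. The required order is one more than the largest treewidth of a homomorphic image of the pattern, and this is of the order of its vertex cover number [6].

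These methods do not extend to detection. They write a subgraph count as a signed sum of homomorphism counts, which gives two indistinguishable graphs with different counts. For detection, one of the counts must be zero. The answers also differ. Counting matchings needs unbounded order, while Anderson, Dawar and Holm [1] showed that a fixed order determines the size of a maximum matching. Jansen and Marx [15] classified the hereditary pattern classes that general randomized algorithms can detect in polynomial time. To our knowledge, no corresponding classification was known for GNNs.

Our main contributions are:

1. We prove that detecting a labelled matching with $m$ edges can require order $\Omega(m)$. We deduce that Exact Matching on bipartite graphs with $n$ nodes requires order $\Omega(\log n)$.
2. We prove that every graph $F$ has a labelling whose detection requires order $\Omega(\mathrm{vc}(F))$, which is tight. Three labels already force unbounded order whenever the vertex cover number is unbounded.
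3. We characterize the subgraph-closed collections of unlabelled patterns that are detectable at bounded order. The boundary lies strictly between those for counting by GNNs and for detection by efficient algorithms.

## 2 Framework

### 2.1 Labelled graphs and patterns

Graphs are finite and simple, and each node carries a label. A graph is *unlabelled* if all labels agree. A *class* is the set of nodes with a given label. A graph $G$ *contains* a pattern $F$ if some injective, label-preserving map $V(F)\to V(G)$ sends edges to edges. The copy need not be induced. We write $\mathrm{tw}$ for treewidth.

### 2.2 The order needed for detection

We number the WL tests so that 2-WL has the power of colour refinement, and write $G\equiv_k G'$ if $k$-WL does not distinguish $G$ from $G'$. For $k\ge2$, this holds exactly when Duplicator wins the following game with $k$ pairs of pebbles [4, 12].

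In each round, Spoiler lifts a pair of pebbles, Duplicator chooses a bijection $f:V(G)\to V(G')$, and Spoiler places the pair on some $u$ and $f(u)$. Duplicator wins if the pebbles always define an isomorphism between the labelled subgraphs they induce.

**Definition 2.1.** The *detection order* $d(F)$ is the least $k\ge2$ such that, whenever $G\equiv_kG'$, either both graphs contain $F$ or neither does.

Invariant graph networks of order $k$ distinguish exactly the pairs that $k$-WL distinguishes. One direction is in [18], and the other is in [5] for $k=2$ and in [9] for all $k$. Thus $d(F)$ is the least order at which these networks can tell every graph containing $F$ from every graph that does not. We call a collection of patterns *detectable at bounded order* if $d$ is bounded on it.

## 3 Matchings with prescribed edge types

Our basic lower bound concerns patterns that are disjoint unions of edges.

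**Theorem 3.1.** For every $k\ge2$ there are labelled bipartite graphs $M_0\equiv_kM_1$ with $O(k)$ nodes and maximum degree at most 29, and a labelled disjoint union of edges $P$ on the same number of nodes, such that $M_0$ contains $P$ and $M_1$ does not.

The proof is in Appendix A. Matching with prescribed edge types has long been known to be NP-hard [14], but a WL lower bound needs gadgets that treat all values of a variable symmetrically. The main step is a symmetric gadget that copies a value to three places. No such gadget exists for Boolean values (Remark A.4), but one exists modulo 3.

Two labels suffice, at the price of larger graphs.

**Theorem 3.2.** For every $k\ge2$ there are bipartite graphs $H_0\equiv_kH_1$ with $2^{O(k)}$ nodes, each node marked or unmarked, and an integer $x$ with the following property. The graph $H_0$ has a perfect matching in which exactly $x$ edges join two marked nodes, and $H_1$ has none.

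We prove this in Appendix B. The Exact Matching problem [22] asks for a perfect matching with a given number of red edges. It is solvable in randomized polynomial time [20]. Every sentence of fixed-point logic with counting is invariant under $\equiv_k$ for some $k$, so we obtain

**Corollary 3.3.** Bipartite Exact Matching requires order $\Omega(\log n)$ on graphs with at most $n$ nodes, and is not definable in fixed-point logic with counting.

In contrast, a one-sided constraint is easy.

**Proposition 3.4.** Let $G\equiv_4G'$, and give each edge a weight determined by the labels of its ends. If $G$ has a perfect matching of weight $w$, then $G'$ has one of weight at least $w$.

This is essentially the result of [1] with an explicit constant. Appendix C gives a direct proof using their idea of canonical odd cuts.

## 4 Detecting labelled substructures

An unlabelled matching is far easier to detect than to count. Labels remove this difference for every underlying graph.

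**Theorem 4.1.** There is $c>0$ such that every graph $F$ with at least one edge satisfies
$$c\cdot\mathrm{vc}(F)\;\le\;\max_{\ell}d(F,\ell)\;\le\;\mathrm{vc}(F)+1,$$
where $\ell$ ranges over the node labellings of $F$.

**Theorem 4.2.** Let $\mathcal F$ be any collection of graphs. Their labellings by three labels are detectable at bounded order if and only if $\mathrm{vc}$ is bounded on $\mathcal F$.

Both are proved in Appendix D. The intuition is that a graph with a large vertex cover number has a large matching. If the graph has small treewidth, few edges run between the edges of that matching, and we can place the pattern of Theorem 3.1 on it. If it has large treewidth, the classical construction of [4] applies.

## 5 Detecting unlabelled substructures

A *library* is a collection of unlabelled graphs closed under taking subgraphs. For example, the frequent patterns of a dataset form a library.

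A *leg* at a node $z$ is a path $z,u,v$ in which $u$ has degree 2 and $v$ has degree 1. Three families of graphs will matter:

- $tP_3$, the disjoint union of $t$ paths with three nodes each;
- the *friendship graph* $W_t$, made of $t$ triangles sharing one node;
- $2S_t$, two disjoint copies of the *spider* $S_t$, which consists of a centre and $t$ legs.

**Definition 5.1.** The *spider number* $s(F)$ is the least size of a set $Z\subseteq V(F)$ such that every edge of $F-Z$ is either a component of $F$ or part of a leg, with all these legs at the same node of $Z$.

Clearly $s(F)\le\mathrm{vc}(F)$, and $s$ does not increase on passing to a subgraph. Let $d^*(F)$ be the largest detection order of a subgraph of $F$.

**Theorem 5.2.** For unlabelled graphs:

1. $d^*(F)\le s(F)+4$.
2. $d^*(tP_3)=\Omega(t)$, $\;d^*(W_t)=\Omega(\log t)$ and $d^*(2S_t)=\Omega(\log t)$.
3. If $s(F)\ge17t^2$, then $F$ contains $tP_3$, $W_t$ or $2S_t$.

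The proof is in Appendix E. Together, the three parts give the classification.

**Corollary 5.3.** For a library $\mathcal F$, the following are equivalent:

- $\mathcal F$ is detectable at bounded order;
- the spider number is bounded on $\mathcal F$;
- for some $t$, none of $tP_3$, $W_t$ and $2S_t$ belongs to $\mathcal F$.

In particular, order 5 detects every spider, while no fixed order detects all disjoint pairs of spiders. The table compares the three tasks on libraries. Each condition is strictly weaker than the one above it.

| Task | Parameter that must be bounded | Reference |
|---|---|---|
| Counting at bounded order | vertex cover number | [6, 17, 21] |
| Detection at bounded order | spider number | Corollary 5.3 |
| Detection in randomized polynomial time, assuming $\mathrm{NP}\ne\mathrm{RP}$ | number of disjoint copies of $P_3$ | [15] |

## 6 Conclusions

We have determined when GNNs of bounded order can detect all labellings of a collection of graphs, and when they can detect all members of an unlabelled library. In both cases the boundary is set by matching: these networks can optimize over matchings, but cannot meet an exact count.

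Two questions remain open. First, we do not determine $d(F)$ for each individual unlabelled pattern, since Corollary 5.3 uses closure under subgraphs. Second, our bounds for $d^*(W_t)$, $d^*(2S_t)$ and Exact Matching leave a gap between logarithmic and linear order. Our results concern worst-case expressive power and say nothing about training.

## Broader impact

This work is theoretical. It identifies pattern queries that common architectures cannot answer on all inputs, which may help in deciding when to pair a learned model with an explicit subgraph search.

## A Proof of Theorem 3.1 (labelled matchings need linear order)

### A.1 Equations on a graph

Let $B$ be a connected graph with at least one edge, oriented arbitrarily. For $y\in\mathbb Z_3^{E(B)}$, let $\partial y(v)$ be the sum of $y$ over the edges leaving $v$ minus its sum over the edges entering $v$. Fix a node $v_0$, and put $c_0=0$ and $c_1=\mathbf 1_{v_0}$. The system $\partial y=c_0$ is solvable. The system $\partial y=c_1$ is not, because $\sum_v\partial y(v)=0$.

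Write $E(v)$ for the set of edges at $v$. For $c\in\mathbb Z_3^{V(B)}$, let
$$D_v(c)=\{z\in\mathbb Z_3^{E(v)}:\partial z(v)=c(v)\}.$$

We will later need the standard graph $N(c)$ of this system [3, 4]. Its classes are the sets $D_v(c)$. For each edge $e=uv$, it joins $z\in D_u(c)$ to $z'\in D_v(c)$ when $z_e=z'_e$. A copy of $B$ that sends each $v$ into $D_v(c)$ is the same as a solution of $\partial y=c$.

### A.2 The construction

A *bundle* is the set of edges between two given classes, when this set is nonempty.

A *copier* has five classes $U,W,X_0,X_1,X_2$, each indexed by $\mathbb Z_3$. For each $i\in\mathbb Z_3$ it has the two bundles
$$\{U(a)\,X_i(a+i):a\in\mathbb Z_3\},\qquad\{W(a)\,X_i(a-i):a\in\mathbb Z_3\}.$$

**Lemma A.1.** A matching with one edge from each of these six bundles leaves exactly the nodes $X_0(o),X_1(o),X_2(o)$ uncovered, for a common value $o$. Every $o\in\mathbb Z_3$ occurs.

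*Proof.* Every permutation of $\mathbb Z_3$ is affine. So the two edges going to $X_i$ start at $U(a+\varepsilon i)$ and $W(b+\varepsilon'i)$, for some $a,b\in\mathbb Z_3$ and $\varepsilon,\varepsilon'\in\{\pm1\}$ that do not depend on $i$. They end at the positions
$$a+(\varepsilon+1)i\qquad\text{and}\qquad b+(\varepsilon'-1)i.$$
These positions differ for every $i$, so the two slopes are equal and $a\ne b$. The first slope lies in $\{0,2\}$ and the second in $\{0,1\}$, so both are zero. The uncovered position in each $X_i$ is therefore the element $o$ other than $a$ and $b$.

Conversely, given $o$, take $a=o+1$, $b=o-1$, $\varepsilon=-1$ and $\varepsilon'=1$. ∎

Now let $B$ be 3-regular. We define $M(c)$ as follows, giving each class its own label.

*Edge gadgets.* For each edge $e$ of $B$, take one inner copier and three outer copiers. Join $X_j(a)$ in the inner copier to $X_0(a)$ in the $j$th outer copier, for all $j$ and $a$. The three outer classes $X_1$ are the *ports* of $e$ at its tail. The three outer classes $X_2$ are its ports at its head.

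*Node gadgets.* For each node $v$ of $B$, form a class $D_v^+$ from the nine elements of $D_v(c)$ and two *spare* nodes. Add two singleton classes, each joined to all of $D_v^+$. In each port of an edge $e$ at $v$, join position $a$ to both spares and to every $z\in D_v(c)$ with $z_e=a$.

The graph is bipartite: one side consists of the inner classes $X_j$, the outer classes $U,W$, and the classes $D_v^+$. Its maximum degree is 29. Every bundle has an end class of size at most 3. Every class meets as many bundles as it has nodes, and this number is at most 11.

A *transversal* is a matching with exactly one edge from each bundle. By the last observation, it is a perfect matching. Let $P$ be the disjoint union of one edge per bundle, with ends labelled by the two classes of that bundle. The copies of $P$ in $M(c)$ are exactly the transversals.

**Lemma A.2.** $M(c)$ has a transversal if and only if $\partial y=c$ is solvable.

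*Proof.* Take a transversal. By Lemma A.1, each copier has a value. The three bundles linking the copiers of $e$ force their values to be equal, say to $y_e$. So the nine edges from the ports at $v$ end at distinct nodes among the two spares and the three sets
$$L_e=\{z\in D_v(c):z_e=y_e\},\qquad e\in E(v).$$
These sets are pairwise non-parallel lines in the affine plane $D_v(c)$. Their union has seven points if they share a point, and six otherwise. Seven are needed, so they share a point. This says that $\partial y(v)=c(v)$.

Conversely, given a solution $y$, give every copier of $e$ the value $y_e$ and use the corresponding linking edges. At each $v$, the three lines share a point. Match the ports of one edge to its whole line. Match the ports of each other edge to the two remaining points of its line and one spare. The two singletons take the last two points. ∎

### A.3 Indistinguishability

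The next argument is standard [3, 7]. We use the theorem of Seymour and Thomas [23]: if $\mathrm{tw}(B)\ge k$, a robber can evade $k$ cops forever. In each round of their game, a cop is lifted and announces a destination. The robber then moves along a path avoiding the other cops, and the cop lands.

**Lemma A.3.** If $\mathrm{tw}(B)\ge k$, then $N(c_0)\equiv_kN(c_1)$. If $B$ is also 3-regular, then $M(c_0)\equiv_kM(c_1)$.

*Proof.* We treat $M$. The proof for $N$ is the same with the extra nodes omitted.

For $y\in\mathbb Z_3^{E(B)}$, let $T_y$ add $y_e$ to every position in the gadget of $e$, send $z\in D_v(c_0)$ to $z+y|_{E(v)}$, and fix the spares and singletons. This is an isomorphism $M(c_0)\to M(\partial y)$. Hence, if $\partial y=c_1-\mathbf 1_r$, it restricts to an isomorphism
$$M(c_0)-D_r^+\;\longrightarrow\;M(c_1)-D_r^+.$$

Give each class a *home* in $B$: the node $v$ for the gadget of $v$, and the tail of $e$ for the gadget of $e$. Put a cop on the home of each pebble. Duplicator maintains a winning robber position $r$ and a vector $y$ such that $\partial y=c_1-\mathbf 1_r$ and all pebble pairs agree with $T_y$. There is no cop on $r$, so the pebbles define a partial isomorphism. Initially $r=v_0$ and $y=0$.

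Suppose a pair is lifted. For each destination $v$, the robber has a path from $r$ to a winning position $r_v\ne v$ that avoids the other cops. Add a unit flow along this path to $y$, obtaining $y^v$ with $\partial y^v=c_1-\mathbf 1_{r_v}$. No edge of the path touches a remaining cop, so $T_{y^v}$ agrees with $T_y$ on the remaining pebbles.

Duplicator plays $T_{y^v}$ on the classes with home $v$, for every $v$. This is a bijection on each class, and every choice of Spoiler preserves the invariant. ∎

There are connected 3-regular graphs with $O(k)$ nodes and treewidth at least $k$, since 3-regular expanders exist [13] and have linear treewidth [11]. For such a graph $B$, the graphs $M_b=M(c_b)$, $b\in\{0,1\}$, prove Theorem 3.1. ∎

**Remark A.4.** Suppose a Boolean copier had three two-node outputs and a label-preserving involution $\gamma$ swapping the nodes of each. Take a valid matching $Q$. The symmetric difference of $Q$ and $\gamma Q$ contains an alternating path $R$ between two output nodes. Switching $Q$ along $R\cup\gamma R$ preserves the number of edges in each bundle, but flips only one or two outputs. So the outputs cannot be forced to agree.

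## B Proof of Theorem 3.2 (Exact Matching needs unbounded order)

The following operations preserve $\equiv_k$ when applied to both graphs, because Duplicator can keep her strategy:

- merging labels;
- taking a disjoint union with a fixed graph;
- adding or complementing all edges between two classes or within a class.

We need one further operation.

**Lemma B.1.** Let $G\equiv_{2k}G'$ have no edge inside a class, and orient their edges by a fixed order on the labels. Fix a set of new nodes, called *hubs*. For each pair of labels, fix a gadget on two terminals, the hubs and some private nodes. Replace every edge by a copy of its gadget, with the ends as terminals and the hubs shared by all copies. The resulting graphs are $\equiv_k$-equivalent.

*Proof.* Simulate each pebble by two pebbles in the original game. Place them on the ends of the corresponding edge for a private node, and both on $u$ for an original node $u$. A hub needs none.

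When the two are lifted, Duplicator's strategy gives a bijection $f$ for the first, and a bijection $f_u$ for the second once the first is on $u$. The map $(u,v)\mapsto(f(u),f_u(v))$ is a bijection on ordered pairs that preserves labels and adjacency. So it is a bijection on edges.

Duplicator maps the private nodes along this bijection, maps the original nodes by $f$, and fixes the hubs. Labels, equalities and adjacencies among the pebbled nodes are determined by their positions in the gadgets and by the labels of, and equalities among, the simulating pebbles. They are therefore preserved. ∎

Take $M_0\equiv_{2k}M_1$ from Appendix A, with bundles $1,\dots,m$, where $m=O(k)$. Give the edges of bundle $i$ weight $4^i$. A matching uses at most three edges of any bundle. By uniqueness of base-4 expansions, it is a transversal exactly when its weight is $w^*=\sum_i4^i$.

We encode the weights by subdivision, as is usual for Exact Matching [22]. Replace each edge of weight $w$ by a path made of $2w+1$ consecutive *segments* of three edges each. Put the two interior nodes of every even-numbered segment in a set $A$, and those of every odd-numbered segment in a set $A'$. If the graph now has $n_0$ nodes, add $n_0$ isolated edges with both ends in $A$. Call the result $H_b$, and let $n=2^{O(k)}$ be its number of nodes.

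The paths have odd length, so $H_b$ is bipartite. By Lemma B.1, $H_0\equiv_kH_1$, even with $A$ and $A'$ recorded as labels.

On each path, a perfect matching uses either all odd-numbered edges or all even-numbered edges. The paths of the first kind form a perfect matching of $M_b$, and every perfect matching of $M_b$ arises in this way. The middle edge of segment $j$ has number $3j-1$, which is odd exactly when $j$ is even. So a path of the first kind contributes $w$ matching edges inside $A$, and a path of the second kind contributes none.

Put $x=n_0+w^*$. Then
$$H_b\text{ has a perfect matching with exactly }x\text{ edges inside }A\iff b=0.\tag{1}$$
Marking the nodes of $A$ proves the theorem. ∎

For later use, note that every edge of $H_b$ meets exactly one of $A$ and $A'$. A perfect matching has $x$ edges inside $A$ if and only if exactly
$$p=|A|-x$$
of its edges meet $A$. In that case, the other $q=n/2-p$ edges meet $A'$. The matching in $H_0$ shows that $p\ge n_0>|A'|$ and $q\ge|E(M_0)|$. In particular, $p$ and $q$ both exceed 29.

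## C Proof of Proposition 3.4 (order 4 optimizes over perfect matchings)

Two tuples of at most four nodes, each in $G$ or in $G'$, have the same *type* if Duplicator wins the 4-pebble game starting from them. Her bijections show that tuples of the same type have equally many extensions of each type. In particular, each type occurs equally often in $G$ and $G'$.

Let $Q$ be a perfect matching of $G$. For an edge $uv$ of either graph, let $\xi_{uv}$ be the fraction of the pairs in $G$ with the type of $(u,v)$ that are edges of $Q$. This is symmetric in $u$ and $v$. For every function $h$ of the type, summing over edges in both directions gives
$$\sum_{G'}h\,\xi=\sum_Gh\,\xi=\sum_Qh.\tag{2}$$
So $\xi$ has the same total weight on $G'$ as $Q$ has on $G$.

Let $\kappa(S)$ be the sum of $\xi$ over the edges leaving $S$. By Edmonds' theorem [8], $\xi$ is a convex combination of perfect matchings of $G'$ provided that $\kappa(\{v\})=1$ for all $v$ and $\kappa(S)\ge1$ for all $S$ of odd size. It suffices to check these two conditions. The first holds because $\kappa(\{v\})$ depends only on the type of $v$, and by (2) its average over each type is 1.

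For nodes $s\ne t$, let $K(s,t)$ be the smallest set that minimizes $\kappa$ among the sets containing $s$ but not $t$. It is unique because $\kappa$ is submodular.

**Step 1: some $K(s,t)$ minimizes $\kappa$ among the odd sets of $G'$.** We follow [10]. Let $g(S)=\kappa(S)+\eta|S|$, with $\eta>0$ small enough that it only breaks ties. This function is submodular. Let $O$ minimize $g$ among odd sets, so that every set with a smaller value is even.

Let $S_1,\dots,S_r$ be the maximal subsets of $O$ with value below $g(O)$. Every intersection of some of them also has value below $g(O)$. Indeed, suppose $I$ is such an intersection, $g(I)<g(O)$ and $I\not\subseteq S_j$. Maximality gives $g(I\cup S_j)\ge g(O)$, and so
$$g(I\cap S_j)\le g(I)+g(S_j)-g(I\cup S_j)<g(O).$$
All these intersections are thus even. By inclusion-exclusion, $\bigcup_jS_j$ is even, so it misses some $s\in O$. Every subset of $O$ containing $s$ then has value at least $g(O)$.

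The complement of $O$ is odd too. The same argument applied to complements gives $t\notin O$ such that every superset of $O$ avoiding $t$ has value at least $g(O)$. For any $S$ containing $s$ but not $t$,
$$g(S)\ge g(S\cap O)+g(S\cup O)-g(O)\ge g(O).$$
Hence $O=K(s,t)$.

**Step 2: whether $u\in K(s,t)$ depends only on the type of $(s,t,u)$.** Fix $s$ and $t$, and partition the nodes $u$ by this type. Both $s$ and $t$ form singleton parts. For any two parts $C$ and $C'$, the sum $\sum_{v\in C'}\xi_{uv}$ is constant over $u\in C$.

Let $f$ be the indicator of $K(s,t)$, and let $\bar f$ be its average on each part. By the triangle inequality on each pair of parts,
$$\kappa(K(s,t))=\sum_{uv}\xi_{uv}|f(u)-f(v)|\;\ge\;\sum_{uv}\xi_{uv}|\bar f(u)-\bar f(v)|=\int_0^1\kappa(\{\bar f>\theta\})\,d\theta.$$
Each level set contains $s$ but not $t$, so each is a minimizer. One of them is $\{\bar f=1\}\subseteq K(s,t)$, which must therefore equal $K(s,t)$. Thus $K(s,t)$ is a union of parts.

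If $(s',t')$ has the same type as $(s,t)$, the union of the corresponding parts has the same size and the same value of $\kappa$. The same holds with the two pairs exchanged, so this union is $K(s',t')$.

**Step 3: averaging.** Let $\tau$ be the type of the pair from Step 1, and let $\nu>0$ be the number of pairs of this type in $G$. By Step 2, each of their sets $K(s,t)$ is odd and has value $\kappa(O)$.

Let $h(u,v)$ count the pairs $(s,t)$ of type $\tau$ with $u\in K(s,t)$ and $v\notin K(s,t)$. By Step 2, it depends only on the type of $(u,v)$. The matching $Q$ has an edge leaving every odd set, so (2) gives
$$\nu\,\kappa(O)=\sum_Gh\,\xi=\sum_Qh\ge\nu.$$
Hence $\kappa(O)\ge1$, which is the second condition. ∎

## D Proofs of Theorems 4.1 and 4.2 (labelled patterns)

### D.1 Proof of Theorem 4.1

*Upper bound.* Suppose $G\equiv_{\mathrm{vc}(F)+1}G'$ and $G$ contains $(F,\ell)$. Pebble the image of a minimum vertex cover. Duplicator's bijection for the last pebble preserves labels, agrees with the pebbles, and preserves adjacency to the pebbled nodes. It therefore carries the copy into $G'$.

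*Lower bound.* Let $\mu\ge\mathrm{vc}(F)/2$ be the size of a maximum matching. It suffices to find a constant $C$ such that, for $k\ge2$, the condition $\mu\ge Ck$ implies $d(F,\ell)>k$ for some $\ell$.

**Case 1: $\mathrm{tw}(F)\ge k$.** Give all nodes different labels, and let $B$ be a component with treewidth at least $k$. Add the other components of $F$ to both $N(c_0)$ and $N(c_1)$. The results are equivalent by Lemma A.3, and only the first contains the pattern.

**Case 2: $\mathrm{tw}(F)<k$.** Form a graph $J$ whose nodes are the $\mu$ matching edges, two being adjacent if an edge of $F$ joins them. It is a minor of $F$, so it has fewer than $k\mu$ edges. At least $\mu/2$ of its nodes therefore have degree below $4k$.

Take $M_0\equiv_kM_1$, with $m=O(k)$ bundles. Say that two distinct bundles *conflict* if some bundle joins an end class of one to an end class of the other. Each bundle has at most $2\cdot11\cdot11=242$ conflicts.

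For large $C$ we have $\mu/2>m+242\cdot4k$. We can then greedily assign distinct low-degree nodes of $J$ to the bundles, so that conflicting bundles receive non-adjacent nodes. Label the ends of each chosen matching edge by the two classes of its bundle. Give every other node of $F$ a new label of its own.

Extend $M_b$ by one node for each new label. Then join all pairs of distinct nodes, except those whose classes are joined by a bundle. The extended graphs are still $\equiv_k$-equivalent.

A copy of $(F,\ell)$ restricts to a transversal, so the second graph has none. In the first graph, map the chosen matching edges to a transversal and each other node to the node with its label. By the choice of assignment, no other edge of $F$ has its two labels joined by a bundle. So all these edges are present. ∎

### D.2 Proof of Theorem 4.2

Bounded vertex cover number suffices by Theorem 4.1. For the converse, fix $k$ and suppose that $F$ has a very large matching $a_1b_1,a_2b_2,\dots$.

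By Ramsey's theorem, we may assume that the adjacencies between $a_i,b_i$ and $a_j,b_j$ are the same for all $i<j$. If the $a_i$ or the $b_i$ are adjacent among themselves, we get a large clique. Otherwise we get a large induced complete bipartite graph if there are cross edges, and a large induced matching if there are none.

It suffices to find, in each case, an induced subgraph and a labelling of it by two labels with detection order above $k$. We can then give the rest of $F$ the third label, and add to both host graphs $|V(F)|$ nodes with that label, adjacent to everything.

*Clique.* Take $B=K_{k+1}$ and merge all labels of $N(c_b)$. Its $k+1$ original classes are independent sets, so a copy of $K_{k+1}$ uses one node from each. Such a copy exists exactly when $b=0$.

*Complete bipartite graph.* Take $B=K_r$ with $r=2k+1$, and let $n_1$ be the number of nodes of $N(c_b)$. Form a bipartite graph whose two labelled sides are the edges and the nodes of $N(c_b)$, with non-incidence as adjacency. The two graphs so obtained are $\equiv_k$-equivalent, by Lemma B.1 followed by complementation.

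Let the pattern be complete bipartite, with $\binom r2$ nodes on the edge side and $n_1-r$ on the node side. It occurs exactly when some $r$ nodes of $N(c_b)$ span $\binom r2$ edges, that is, when $b=0$.

*Matching.* Use $H_0$ and $H_1$. Let the pattern have $x$ edges with two marked ends, $p-x$ with one, and $q$ with none. It has $n$ nodes, so (1) applies. ∎

## E Proof of Theorem 5.2 (unlabelled libraries)

### E.1 The upper bound

Since $s$ does not increase on subgraphs, it suffices to show that $d(F)\le s(F)+4$. Let $Z$ be as in Definition 5.1, with the legs, if any, at $z$. Suppose $G\equiv_{|Z|+4}G'$, and fix a copy of $F$ in $G$.

Pebble the image of $Z$. In both graphs, label each unpebbled node by the set of pebbles adjacent to it, and delete the pebbled nodes. The remaining labelled graphs are $\equiv_4$-equivalent.

The edges of $F-Z$ map to a matching $Q$. For each label $\lambda$, let $n_\lambda$ be the number of nodes with that label that $Q$ leaves uncovered. Add $n_\lambda$ dummy nodes to both graphs, with a new label and adjacent to the whole class $\lambda$. This preserves $\equiv_4$, and $Q$ extends to a perfect matching.

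Give weight 1 to each edge between non-dummy nodes that has an end adjacent to the pebble of $z$. Give weight 0 to all other edges. Apply Proposition 3.4 and discard the edges at dummies. We obtain a matching $Q'$ in $G'$ that avoids the pebbles and satisfies:

- $|Q'|=|Q|$;
- $Q'$ has at least as many edges of weight 1 as $Q$;
- $Q'$ leaves $n_\lambda$ nodes of each label $\lambda$ uncovered.

Now map $Z$ to the pebbled nodes of $G'$. Map the edges of $F-Z$ in legs to edges of $Q'$ of weight 1, and its other edges to the rest of $Q'$. Map its isolated nodes to distinct uncovered nodes with the same labels as their images in $G$. This is a copy of $F$ in $G'$. ∎

### E.2 The three obstructions

In each case, all labels are merged once the host graphs have been built.

**Friendship graphs.** Add to $H_b$ an apex adjacent to $A$. Let $F$ consist of a centre with $x$ triangles and $p-x$ legs, together with $q$ isolated edges. This is a subgraph of $W_{n/2}$ with $n+1$ nodes, so every copy is spanning.

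The centre has degree $p+x=|A|>29$. It must therefore map to the apex, and its neighbours must map onto $A$. A copy of $F$ is thus a perfect matching of $H_b$ with exactly $x$ edges inside $A$, and every such matching gives a copy. By (1), $d(F)>k$. Since $n=2^{O(k)}$, we get $d^*(W_t)=\Omega(\log t)$.

**Two spiders.** Add to $H_b$ one apex adjacent to $A$ and another adjacent to $A'$. Let $F$ be the disjoint union of $S_p$ and $S_q$. It is a subgraph of $2S_{n/2}$ with $n+2$ nodes.

Both centres have degree above 29, so they map to the apexes. Since $p>|A'|$, the centre of $S_p$ maps to the apex of $A$. The outer edges of the legs then form a perfect matching of $H_b$, in which $p$ edges meet $A$ and the other $q$ meet $A'$. No edge meets both sets, so exactly $x$ edges lie inside $A$. Conversely, every such matching gives a copy. By (1), $d(F)>k$, and so $d^*(2S_t)=\Omega(\log t)$.

**Three-node paths.** We use a gadget of the kind introduced in [16]. Start from $M_0\equiv_{2k}M_1$ and add one hub for each bundle. Call the original nodes and the hubs *terminals*.

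Replace each edge as follows. Let $\tau_1,\tau_2,\tau_3$ be its two ends and the hub of its bundle. Add a path $\gamma_1\gamma_2\gamma_3$. For each $j$, add a node $\alpha_j$ adjacent to $\tau_j$, to $\gamma_j$ and to a new leaf $\beta_j$. The resulting graphs have $O(k)$ nodes and are $\equiv_k$-equivalent by Lemma B.1.

Consider a partition of the nodes into three-node paths. The path through the leaf $\beta_j$ is either $\beta_j\alpha_j\tau_j$ or $\beta_j\alpha_j\gamma_j$. The nodes $\gamma_j$ that these paths leave uncovered must form paths among themselves, so there are zero or three of them. Each gadget therefore covers all three of its terminals or none, and both choices are possible.

Terminals are adjacent only to nodes $\alpha_j$, so each must be covered by exactly one gadget. Hence a partition exists if and only if $M_b$ has a transversal. This gives $d(tP_3)>k$ for some $t=O(k)$, and so $d^*(tP_3)=\Omega(t)$. ∎

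### E.3 There are no other obstructions

Suppose $F$ contains none of $tP_3$, $W_t$ and $2S_t$. Let $Z_0$ be the node set of a maximal family of disjoint three-node paths. Then $|Z_0|<3t$, and every component of $F-Z_0$ has one or two nodes. Call the two-node components *pairs*.

Call a node of $Z_0$ *heavy* if it has a neighbour in at least $2t$ pairs. If there were two heavy nodes, we could give each $t$ pairs of its own and obtain $2S_t$. So there is at most one heavy node $z$. Since $F$ does not contain $W_t$, fewer than $t$ pairs form a triangle with $z$.

Let $Z$ consist of $Z_0$, these pairs, and all pairs adjacent to a node of $Z_0$ that is not heavy. Then
$$|Z|<3t+2t+3t\cdot4t\le17t^2.$$
Every remaining pair is either a component of $F$ or part of a leg at $z$. Hence $s(F)<17t^2$. ∎
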